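# EXACT FIXED PRECISION IN TWO-STAGE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal allocation guarantees equal precision in subpopulations only for the data from which it was computed. For a nonnegative variable, with known bounds on its values and on cluster sizes, we show that a stratified two-stage sample can be continued sequentially so that the relative error of a randomized unbiased estimator has exactly the same known law for every finite population. Suppose that the planned sample of $m$ clusters meets mild size restrictions, has the required relative variance, of order $1/m$, and lets no cluster carry more than $O(1/m)$ of the total. Then the expected cost grows by a factor $1+O(m^{-1/2}\log m)$. In one-stage sampling the logarithm disappears, and for sampling with replacement the resulting order is optimal. Under growth conditions, which include large second-stage samples, the budgets given by the eigenvalue solution of Niemiro and Wesołowski suffice asymptotically, with no variance known in advance.

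2020 *Mathematics Subject Classification*: Primary 62D05; Secondary 62L12.

*Key words and phrases*: survey sampling, subpopulation, relative error, sequential estimation, reverse martingale.

**1. Introduction.** Suppose that the totals $t_1,\dots,t_L$ of a variable in several subpopulations are to be estimated with a common relative variance $F$. Niemiro and Wesołowski (2001) showed that, for two-stage sampling with given budgets, the least such $F$ is the largest eigenvalue of a matrix built from population parameters. Wesołowski and Wieczorkowski (2017) and Khan and Wesołowski (2019) carried the method over to further schemes. In a real survey the parameters are replaced by guesses. The precisions are then neither equal nor known, and their interpretation rests on a normal approximation.

We ask whether the original goal can be reached literally. We want estimators $\tilde t_i$ such that $\tilde t_i/t_i$ has one known law, with mean 1 and variance $F$, for all $i$ and *all populations*. This gives exactly equal precisions, and exact confidence intervals whose relative width is fixed beforehand. We also want to pay little more than a statistician who knows the parameters.

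We show that this is possible for a bounded nonnegative variable. Section 2 turns a two-stage plan into an exact one and bounds the additional cost (Theorem 1). Section 3 shows that, under the growth conditions (16), the eigenvalue solution is asymptotically attained without knowledge of the parameters (Theorem 2). Section 4 finds the exact order of the price of exactness in sampling with replacement (Theorem 3). Our estimators are randomized, sample sizes are controlled in expectation, and the constants are not tuned for practical use.

Related work concerns independent observations. Stein (1945) obtained an exact error law for normal data, and Chow and Robbins (1965) obtained asymptotic coverage for general data. For observations in $[0,1]$ with mean $\mu$ and variance $\sigma^2$, Dagum, Karp, Luby and Ross (2000) bound the relative error at a cost optimal up to a constant factor. Romano and Wolf (2000), Austern and Mackey (2022) and Martinez-Taboada and Ramdas (2026) give valid and asymptotically efficient confidence intervals, but not an estimator with a known error law.

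The closest result is due to Huber (2017), whose estimator has a relative error with a known law. It takes about $1/(\mu F)$ observations whatever $\sigma$ is, while the sample mean needs $\sigma^2/(\mu^2F)$. So it does not profit from a small variance, which is the whole purpose of a sampling design.

Our stopping rule adapts the reverse martingale method of Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011), which builds on Nacu and Peres (2005). The new ingredient is the supermartingale to which it is applied (Proposition 3).

**2. Exact precision in one subpopulation.** We fix a subpopulation with values $0\le y_u\le1$ and total $t$. In this section $K$ and the constants in $O(\cdot)$ are absolute, and may change from line to line.

**2.1. Enlarging the sample.** The primary sampling units (PSUs) are grouped into strata. Stratum $h$ has $M_h$ PSUs, each with at most $R_h$ secondary units (SSUs), where $R_h$ is known. Each PSU is divided into *cells* (second-stage strata), whose sizes $N_c$ are learned when the PSU is opened.

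The *plan* draws a simple random sample without replacement (SRS) of $m_h$ PSUs from stratum $h$, and an SRS of $n_c$ SSUs from each cell $c$ of a selected PSU. This covers both schemes of Niemiro and Wesołowski (2001). We assume that

$$m_h=M_h\ \text{ or }\ 2\le m_h\le M_h/2,\qquad \min(2,N_c)\le n_c\le N_c.\tag{1}$$

Opening a PSU has a nonnegative cost, which may depend on the PSU. All SSUs have the same nonnegative cost. Let $\kappa$ be the expected cost of the plan.

A *block* is either a stratum in which not all PSUs are selected, or a cell of a stratum in which all are. A block has $M$ *items*, of which $m$ are sampled.

- In a stratum the items are PSUs. We put $R=R_h$, $\hat y_j=\sum_cN_c\bar y_c$ and $\hat e_j=\sum_cN_c^2(1/n_c-1/N_c)\hat s_c^2$. The sums run over the cells of PSU $j$, with sample means $\bar y_c$ and sample variances $\hat s_c^2$.
- In a cell the items are SSUs. We put $R=1$, $\hat y_j=y_j$ and $\hat e_j=0$.

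In a block $B$, let $\bar y$ and $\hat s^2$ be the sample mean and variance of the $\hat y_j$, and $\bar e$ the sample mean of the $\hat e_j$. Put

$$T_B=M\bar y,\qquad V_B=M^2\Big(\frac1m-\frac1M\Big)\hat s^2+M\bar e .$$

Then $T=\sum T_B$ is the $\pi$-estimator of $t$, and $V=\sum V_B$ is unbiased for its variance [cf. Särndal, Swensson and Wretman (1992), Ch. 4]. The sample variance of nonnegative numbers is at most their mean square, so

$$0\le\hat y_j\le R,\qquad 0\le\hat e_j\le R\hat y_j,\qquad V_B\le 2(MR/m)T_B.\tag{2}$$

Let $\omega$ be the largest $MR/m$ among blocks with $m<M$. It bounds the contribution of one of their items to $T$. We leave aside the trivial case where the plan is a census.

We enlarge the sample in rounds $\ell=0,1,\dots$, ending with a census. In each round, every block grows from its current size $m^\circ$ to $\min(2m^\circ,M)$. Each step adds one uniformly chosen new item, and new PSUs are subsampled according to the plan. The steps of a round are ordered by independent *time marks*, uniform on $[0,1]$. The list of blocks is updated only between rounds. Until the proof of Theorem 1 we condition on the marks.

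Let $k_\ell$ be the number of steps before round $\ell$, and put $\omega_\ell=2^{-\ell}\omega$. Every block that grows in round $\ell$ has $MR/m\le\omega_\ell$. This follows by induction: $m$ doubles in an unfinished block, and the unexhausted cells of a stratum finished in round $\ell$ have $N_c/n_c\le R/2\le\omega_\ell/2$.

For $t>0$ let $F_k=\operatorname{Var}T/t^2$ after $k$ steps, so that $F_0$ is the relative variance of the plan. The variance of $T_B$ has the form $A/m-A'$ with $A,A'\ge0$. It is therefore at least halved in each round, except possibly the round that finishes a stratum. By (1) and (2),

$$F_{k_1}\le F_0/2,\qquad F_{k_\ell}\le2^{1-\ell}F_0,\qquad F_k\le2\omega_\ell/t\quad(k\ge k_\ell).\tag{3}$$

For $k_\ell\le k<k_{\ell+1}$ we use two more statistics:

$$W=\omega_\ell\sum_B\frac{m_B^\circ}{m_B}V_B,\qquad H=\frac1{\omega_\ell}\sum_B\frac{m_B}{m_B^\circ}T_B.\tag{4}$$

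Adding an item cannot decrease $H$, and

$$V\le2\omega_\ell T,\qquad W\le\omega_\ell V,\qquad T\le\omega_\ell H\le2T.\tag{5}$$

Formulas (4) and (5) for round $\ell$ also make sense at $k=k_{\ell+1}$. Passing there to the formulas of the next round can only decrease $W$ and increase $H$.

Let $\mathcal G_k$ be generated by the unordered samples after $k,k+1,\dots$ steps. Given $\mathcal G_k$, the preceding sample arises by deleting a uniformly chosen item from the block enlarged at step $k$.

PROPOSITION 1. *Let step $k$ belong to round $\ell$ and bring a block $B$ to size $m$. Let $\Delta$ denote the value before this step minus the value after it, both computed by the formulas of round $\ell$. Write $E_k=E(\,\cdot\mid\mathcal G_k)$ and $Q=E_k(\Delta T)^2+V_B/m$. Then*

$$E_k\Delta T=0,\qquad E_k\Delta V=E_k(\Delta T)^2,\qquad E_k\Delta W\ge\omega_\ell Q/2,$$

$$E_k|\Delta V|\le7Q,\qquad E_k|\Delta W|\le8\omega_\ell Q,$$

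$$|\Delta T|\le\omega_\ell,\qquad|\Delta V|\le5\omega_\ell^2,\qquad|\Delta W|\le7\omega_\ell^3.$$

*If $B$ is a cell, then $Q\le2E_k(\Delta T)^2$.*

*Proof.* Here $m\ge3$. Deleting item $j$ gives $\Delta T=-M(\hat y_j-\bar y)/(m-1)$ and turns $\hat s^2$ into

$$\frac{(m-1)\hat s^2-m(\hat y_j-\bar y)^2/(m-1)}{m-2}.$$

Hence $E_k(\Delta T)^2=M^2\hat s^2/(m(m-1))$ and

$$\Delta V=E_k(\Delta T)^2-\Big(1-\frac{m-1}M\Big)\frac m{m-2}\big[(\Delta T)^2-E_k(\Delta T)^2\big]-\frac{M(\hat e_j-\bar e)}{m-1},$$

$$\Delta W=\omega_\ell\frac{m^\circ}{m-1}\Big(\Delta V+\frac{V_B}m\Big).$$

The factor before the square bracket lies in $[0,3]$, and $m^\circ/(m-1)\in[1/2,1]$. Moreover $M\bar e\le V_B\le2m\omega_\ell^2$ and $R\le MR/(m-1)\le\omega_\ell$. Together with (2), this gives all the assertions. ■

PROPOSITION 2. *For $k_\ell\le k<k_{\ell+1}$ and $0<a<1$,*

$$P(T\le(1-a)t)\le e^{-a^2t/(2\omega_\ell)},\qquad\operatorname{Var}V\le6\omega_\ell^2\,EV.$$

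*Proof.* Imagine all PSUs subsampled independently in advance, and let $\lambda>0$. In a growing block, Maclaurin's inequality and convexity give

$$Ee^{-\lambda T_B}\le\Big(\frac1M\sum_{j=1}^MEe^{-\lambda M\hat y_j/m}\Big)^m\le\exp\Big(-\frac{1-e^{-\lambda\omega_\ell}}{\omega_\ell}ET_B\Big).$$

The final bound also holds for exhausted cells. The blocks are independent, so Chernoff's argument yields the first inequality.

Next, let $\bar f$ be the average of a symmetric kernel $f\ge0$ over the pairs in an SRS of size $m$. Then

$$\operatorname{Var}\bar f\le(4/m)(\sup f)\,E\bar f.\tag{6}$$

To see this, expand $E\bar f^{\,2}$. Two pairs overlap in a fraction at most $4/m$ of the terms, and each such term is at most $Ef^2$. The remaining terms exist only for $m\ge4$, and contribute at most

$$\frac{(m-2)(m-3)}{m(m-1)}\cdot\frac{M(M-1)}{(M-2)(M-3)}(Ef)^2\le(Ef)^2.$$

Finally, $V_B$ is such an average, with kernel

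$$\tfrac12M^2(1/m-1/M)(\hat y_i-\hat y_j)^2+\tfrac12M(\hat e_i+\hat e_j)\le\tfrac32m\omega_\ell^2.\quad■$$

**2.2. The law of the error.** Fix $F,\varepsilon\in(0,1]$. Put $d=2$. If $m_h=M_h$ for all $h$, so that the plan has only one random stage, we may instead put $d=1$. Write

$$\varepsilon_1=\varepsilon,\qquad\varepsilon_2=\varepsilon\log(2/\varepsilon).$$

Let $J\ge2$ be the least integer with $2^{-dJ}\le\varepsilon$. For $j=2,\dots,J$ put $\rho_j=2^{-j}$, and take probabilities $\pi_j$ proportional to $\rho_j^{-d}$. Thus

$$\varepsilon\rho_j^{-d}/32\le\pi_j\le\varepsilon\rho_j^{-d}.\tag{7}$$

Let $\xi$ be standard normal, $\Lambda$ standard logistic, and $P(\rho=\rho_j)=\pi_j$, all independent. Define

$$Z=\xi+\rho\Lambda,\qquad Y=e^{\varphi Z}/Ee^{\varphi Z},$$

with $\varphi\in(0,1]$ chosen so that $\operatorname{Var}Y=F$. Since $Ee^{u\Lambda}=\pi u/\sin\pi u$ for $|u|<1$ and $E\rho^2\le K\varepsilon_d$, such a $\varphi$ exists and

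$$\varphi^2\le F\le\varphi^2\big(1+K(\varphi^2+\varepsilon_d)\big).\tag{8}$$

The law of $Y$ will be the law of $\tilde t/t$. It is close to lognormal when $\varepsilon$ is small.

The idea is to add to $\log T$ a normal noise which brings the estimated variance up to $\varphi^2$. The logistic components form a reserve that absorbs the error of the normal approximation, one scale at a time.

Let $p(x,s)$ be the density of $\sqrt s\,\xi+\Lambda$. Then $p_s=p_{xx}/2$. From the logistic density $p$ inherits the inequality $p_{xx}\le p$ and the boundedness of $(\partial_x^np)/p$ for each $n$. Fix two smooth functions on $\mathbb R$:

- $\alpha>0$, with $0\le\alpha'\le1$, constant for $s\le0$ and equal to $s$ for $s\ge1$;
- $\psi$ nonincreasing, with $\psi'(s)=-1$ for $s\le4$ and $\psi(s)=0$ for $s\ge5$.

For $v,w\ge0$ put $s_j=(1-v)/\rho_j^2$ and

$$g_j(x,v,w)=\frac1{\rho_j}\,p\Big(\frac x{\rho_j},\alpha(s_j)\Big)\exp\big(-\psi(s_j-w)-w\mathbf 1_{\{j=2\}}\big),\qquad g=\sum_j\pi_jg_j.$$

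Then $g(\cdot,0,0)$ is the density of $Z$, the function $g$ is nonincreasing in $w$, and $\int g\,dx\le1$. If $w\le v<1$, then $\psi(s_j-w)=0$ unless $6\rho_j^2>1-v$. In that range (7) gives

$$1-\int g\,dx\le16\varepsilon w+K\varepsilon(1-v)^{-d/2}\mathbf 1_{\{v>1/2\}}.\tag{9}$$

Let $K_0\ge1$ and $0<\eta_0\le1/K_0$ be constants. From the sample after $k$ steps compute

$$v=\frac V{(\varphi T)^2},\qquad w=\frac{K_0W}{\varepsilon(\varphi T)^3},\qquad x=\frac{z-\log T}\varphi-\frac{\varphi v}2 .$$

Put $U_k(z)=g(x,v,w)/\varphi$ if $H\ge2/(\eta_0\varepsilon\varphi)$, and $U_k=0$ otherwise. At the census, for $t>0$, we drop the condition on $H$. Then $U_k$ is the density of $\log t+\varphi Z$.

PROPOSITION 3. *There are absolute constants $K_0,\eta_0$ such that $E_kU_{k-1}(z)\le U_k(z)$ for every population, every $k\ge1$ and every $z$.*

*Proof.* By the remark after (5), we may use the formulas of the round $\ell$ containing step $k$ on both sides. If $H$ is below the threshold after the step, then $U_{k-1}=0$. Otherwise (5) gives

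$$\theta:=\frac{\omega_\ell}{\varphi T}\le\eta_0\varepsilon,\qquad\beta:=\frac{K_0\theta}\varepsilon\le1,\qquad\varphi v\le2\theta,\qquad w\le\beta v.$$

The constants below do not depend on $K_0$ or $\eta_0$, provided $\eta_0$ is small.

*Increments.* Put

$$X=\frac{\Delta T}{\varphi T},\quad X_2=\frac{\Delta V}{(\varphi T)^2},\quad X_3=\frac{K_0\Delta W}{\varepsilon(\varphi T)^3},\quad A=E_kX^2,\quad q=\frac Q{(\varphi T)^2}\ge A.$$

We have $v+\Delta v=(v+X_2)(1+\varphi X)^{-2}$ and $w+\Delta w=(w+X_3)(1+\varphi X)^{-3}$, with $|X|\le\theta$. Therefore

$$\begin{aligned}
\Delta v&=X_2-2\varphi vX+O(\theta X^2+\theta|X_2|),\\
\Delta w&=X_3-3\varphi wX+O(\beta\theta X^2+\theta|X_3|),\\
\Delta x&=-X+\varphi(X^2-\Delta v)/2+O(\theta X^2).
\end{aligned}$$

Proposition 1 now yields

$$\begin{gathered}
E_k\Delta x=O(\theta q),\qquad E_k\Delta v=A+O(\theta q),\qquad E_k\Delta w\ge\beta q/3,\\
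E_k\big[(\Delta x+X)^2+(\Delta v)^2+(\Delta w)^2\big]\le K\theta^2q,\\
|\Delta x|\le K\theta,\qquad|\Delta v|+|\Delta w|\le K\theta^2.
\end{gathered}\tag{10}$$

In particular $E_k(\Delta x)^2$ equals $A+O(\theta q)$ and is at most $K(A+\theta^2q)$. Since $\rho_J^d\ge\varepsilon/16$, for small $\eta_0$ we have $\theta\le\rho_J^d$. Also, the new point lies in the box with center $(x,v,w)$ and half-sides $\rho_J,\rho_J^2,1$.

*Derivatives.* Let $i$ be the largest $j$ with $s_j\le4$, or $i=2$ if there is none. We claim that throughout the box, for $a+b+c\le3$,

$$|\partial_x^a\partial_v^b\partial_w^cg|\le K\sum_{j\le i}\rho_j^{-a-2b}g_j(x,v,w).\tag{11}$$

In the variables $(x/\rho_j,v/\rho_j^2,w)$, these derivatives of $g_j$ are bounded by $Kg_j$. Hence $g_j$ varies over the box by a bounded factor. This handles the terms with $j\le i$.

If there is a $j>i$, then $1<s_i\le16$ and $w\le v<1$. Consequently

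$$g_i(x,v,w)\ge K^{-1}\rho_i^{-1}e^{-|x|/\rho_i}.$$

Throughout the box $s_j\ge3$, so the part of $g_j$ before the exponential is the density of $\sqrt{1-v}\,\xi+\rho_j\Lambda$. Here $1-v$ is comparable to $\rho_i^2$. Differentiating the normal factor of this convolution bounds its derivatives by

$$K\rho_i^{-1-a-2b}\,Ee^{-|x-\rho_j\Lambda|/\rho_i}\le K\rho_i^{-1-a-2b}e^{-|x|/\rho_i}\,Ee^{|\Lambda|/2}.$$

The factor $e^{-\psi(s_j-w)}$ is at most 1. It is nonconstant only where $s_j\le7$, and there $\rho_j$ is comparable to $\rho_i$. This proves (11).

*Conclusion.* Expand $g$ to second order in $x$ and to first order in $v,w$. By (10), (11) and the Cauchy–Schwarz inequality,

$$E_k\Delta g\le A\big(g_v+\tfrac12g_{xx}\big)+g_wE_k\Delta w+K\sum_{j\le i}\Big(\frac{\theta q}{\rho_j^2}+\frac{\theta\sqrt{Aq}}{\rho_j^3}+\frac{\theta^2q}{\rho_j^4}\Big)g_j .$$

If $d=1$, then $q\le2A$ and $\theta\le\rho_j$. If $d=2$, then $\theta\le\rho_j^2$, and we use $\sqrt{Aq}/\rho_j\le A/\rho_j^2+q$. In both cases the $j$th error term is at most

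$$K_1\theta\rho_j^{-d}\big(\rho_j^{-2}A+q\big)g_j,\tag{12}$$

with $K_1$ absolute. On the other hand,

$$\big(\partial_v+\tfrac12\partial_x^2\big)g_j=\rho_j^{-2}\Big[\psi'(s_j-w)+(1-\alpha'(s_j))\frac{p_{xx}}{2p}\Big]g_j.$$

This is always nonpositive, and is at most $-g_j/(2\rho_j^2)$ if $s_j\le4$. Likewise $\partial_wg_j\le0$, and $\partial_wg_j\le-g_j$ if $s_j\le4$ or $j=2$. By (7) and (10), a component with $s_j\le4$ contributes to the main terms at most

$$-\rho_j^{-d}\Big(\frac{\varepsilon A}{64\rho_j^2}+\frac{K_0\theta q}{96}\Big)g_j.$$

For $j=2$ the second summand is available in any case, and $\rho_2^{-2}A+q\le17q$. So (12) is absorbed for each $j\le i$ if we take $K_0\ge17\cdot96K_1$ and then $\eta_0$ small. ■

**2.3. The stopping rule and its cost.** Write $|U|=\int U(z)\,dz$. Put $U_0^*=0$ and $U_k^*=E_kU_{k-1}$. The latter is an average over leave-one-out samples, so it can be computed from the data.

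On reaching step $k$, we stop with probability

$$\frac{|U_k|-|U_k^*|}{1-|U_k^*|}.$$

If we stop, we draw $z$ from the density proportional to $U_k-U_k^*$ and report $\tilde t=e^z/Ee^{\varphi Z}$. If $t=0$, the census is reached and we report 0.

Let $\tau$ be the number of steps taken. The $\sigma$-fields $\mathcal G_k$ decrease, so induction gives

$$P(\tau\ge k\mid\mathcal G_k)=1-|U_k^*|,\qquad P(\tau>k\mid\mathcal G_k)=1-|U_k|.\tag{13}$$

In particular, a zero denominator is almost surely never met.

PROPOSITION 4. *Let $t>0$, $k_\ell\le k<k_{\ell+1}$ and $\delta_\ell:=\omega_\ell/(\varphi t)\le\eta_0\varepsilon/4$.*

(i) *If $F_k\le\varphi^2/4$, then $P(\tau>k)\le K\delta_\ell(\delta_\ell+F_k/\varphi^2)$.*

(ii) *If $F_k\le(1-a)\varphi^2$ with $0<a\le1$, then $P(\tau>k)\le K(\varepsilon a^{-d/2}+\varepsilon^2a^{-2})$.*

*Proof.* By (5), the condition on $H$ holds whenever $T\ge t/2$, and then $w\le v$.

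(i) By Proposition 2, we have $T\ge0.9t$ and $V\le0.4\varphi^2t^2$ outside an event of probability at most $K\delta_\ell^2$. Then $v<1/2$, and (9) gives $1-|U_k|\le K\delta_\ell V/(\varphi t)^2$. Take expectations and use (13).

(ii) By (i) we may assume $F_k>\varphi^2/4$. Then (3) gives $\varphi\le8\delta_\ell$. We have $T\ge(1-a/8)t$ and $V\le(1-a/2)\varphi^2t^2$ outside an event of probability at most $(128\delta_\ell\varphi+24\delta_\ell^2)/a^2$. Then $v\le1-a/4$, and (9) applies again. ■

THEOREM 1. *Let the plan satisfy* (1), *and let $F,\varepsilon\in(0,1]$. For every population with values in $[0,1]$ and PSU sizes bounded by the $R_h$, the estimator $\tilde t$ has the law of $tY$. In particular, it is unbiased and has variance exactly $Ft^2$.*

*There are absolute constants $K,\eta>0$ such that, if $\omega\le\eta\varepsilon t\sqrt F$, the expected total cost is at most*

$$\kappa\big(1+K\varepsilon_d+K(F_0/F-1)_+\big).\tag{14}$$

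*For any $t>0$ it is at most*

$$K\kappa\big(1+F_0/F+\omega/(\varepsilon t\sqrt F)\big).\tag{15}$$

*Proof.* Let $t>0$. By (13), the subdensity of $z$ on $\{\tau=k\}$ is $EU_k-EU_{k-1}$, where $U_{-1}=0$. The sum telescopes to the density of $\log t+\varphi Z$. This proves the first assertion.

Given the past, round $\ell$ costs on average at most $2^{\ell+1}\kappa$. Indeed, in an unfinished stratum each remaining PSU is opened with probability $\min(1,m/(M-m))\le2m/M$, where $m=2^\ell m_h$. A cell of a finished stratum receives at most $2^\ell n_cm_h/M_h$ new units.

Take the least $\ell_0\ge0$ with $2^{\ell_0}\ge4\delta_0/(\eta_0\varepsilon)$ and $2^{\ell_0}\ge8F_0/\varphi^2$. By (3) and Proposition 4(i), $P(\tau>k_\ell)\le K4^{\ell_0-\ell}$ for $\ell\ge\ell_0$. The expected cost is thus at most $K2^{\ell_0}\kappa$, which gives (15).

Now choose $\eta$ so that the hypothesis of (14) implies $\delta_0\le\eta_0\varepsilon/4$. Put $\zeta=(F_0/\varphi^2-1)_+$. If $\zeta>0$, then $\varphi\le2\delta_0\le\varepsilon$ by (3). Hence (8) gives $\zeta\le K(\varepsilon_d+(F_0/F-1)_+)$. In view of (15), we may assume $\zeta\le1/16$.

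The rounds $\ell\ge1$ cost at most $K\varepsilon\kappa$ in all. This follows from (3), using Proposition 4(ii) for $\ell\le3$ and Proposition 4(i) for $\ell\ge4$.

For round 0 we average over the time marks. Assign to each step the mean decrease of the relative variance per step of its block. These weights are at most $\omega^2/t^2=\delta_0^2\varphi^2$ by Proposition 1, and their sum lies in $[F_0/2,F_0]$. By convexity of $1/m$, the relative variance at time $s$ is at most $F_0$ minus the sum of the weights with marks in $[0,s]$.

For $8\zeta\le s\le1/2$, this upper bound has mean at most $(1-3s/8)\varphi^2$ and variance at most $2\delta_0^2\varphi^4$. Apply Chebyshev's inequality and Proposition 4(ii) with $a=s/4$. The probability $P(s)$ of not having stopped by time $s$ then satisfies

$$P(s)\le K(\varepsilon s^{-d/2}+\varepsilon^2s^{-2}).$$

At any time, the conditional expected cost of the remaining steps of round 0 is at most $2\kappa$, because the ratio of remaining steps to unopened PSUs in a stratum never increases. The remaining marks are uniform on $(s,1]$, so cost accrues at conditional rate at most $2\kappa/(1-s)$. Round 0 therefore costs at most

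$$4\kappa\int_0^{1/2}P(s)\,ds+2\kappa P(1/2)\le K(\zeta+\varepsilon_d)\kappa.\quad■$$

Consider a plan with $m$ PSUs for which $F_0\le F$, $F\asymp1/m$ and $\omega/t=O(1/m)$. We can take $\varepsilon\asymp m^{-1/2}$, and the factor in (14) becomes $1+O(m^{-1/2}\log m)$. For a one-stage plan with $n$ units it is likewise $1+O(n^{-1/2})$. This choice of $\varepsilon$ uses a rough lower bound for $t$. An error in that bound affects only the cost.

**3. Equal precision in all subpopulations.** We run the procedure independently in subpopulations $i=1,\dots,L$, with common $F$, $\varepsilon$ and $d$. The ratios $\tilde t_i/t_i$ are then independent copies of $Y$, whatever the plans and the population, provided the totals are positive.

For example, take any allocation of Niemiro and Wesołowski (2001), rounded upwards and satisfying (1), and let $F$ be its eigenvalue. If the parameters used to compute it were correct, then $F_0\le F$ in each subpopulation, and the last term of (14) vanishes. We now dispense with these parameters.

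**3.1. Unknown parameters.** Let each PSU $j$ be a single cell, of size $N_j$ and variance $S_j^2$. In stratum $h$, let $D_h^2$ be the variance of the PSU totals, and put

$$\gamma_h=M_hD_h^2-\sum_jN_jS_j^2,\qquad G_h=\sum_jN_jS_j.$$

Assuming $\gamma_h>0$ and summing over the strata of subpopulation $i$, define

$$a_i=\frac1{t_i}\sum_h\sqrt{M_h\gamma_h},\qquad b_i=\frac1{t_i}\sum_hG_h,\qquad C_i=\frac1{t_i^2}\sum_hM_hD_h^2.$$

For budgets of $x$ PSUs and $y$ SSUs, the solution of Niemiro and Wesołowski is the largest eigenvalue $\lambda(x,y)$ of $\mathbf a\mathbf a^T/x+\mathbf b\mathbf b^T/y-\operatorname{diag}(C_i)$.

Fix the ratio $r=y/x$, and let $x^*$ solve $\lambda(x^*,rx^*)=F$. Equivalently, $x^*$ is the Perron root of

$$\operatorname{diag}(F+C_i)^{-1}\big(\mathbf a\mathbf a^T+\mathbf b\mathbf b^T/r\big).$$

If $\mathbf v$ is its positive eigenvector, the optimal allocation is

$$m_h^*=\frac{x^*v_i\sqrt{M_h\gamma_h}}{t_i\,\mathbf a^T\mathbf v},\qquad n_j^*=\beta_hN_jS_j,\qquad\beta_h=\frac{rx^*v_iM_h}{m_h^*t_i\,\mathbf b^T\mathbf v}.$$

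We let $F\to0$ along a sequence of populations with fixed numbers of subpopulations and strata, and with $2\le N_j\le R$. We assume that, for some $M$ and $\gamma$ which like $R$ may vary along the sequence,

$$\begin{gathered}
M_h\asymp M,\qquad\sum_{u\text{ in stratum }h}y_u\asymp G_h\asymp MR,\qquad\gamma_h\asymp\gamma MR^2,\\
r\to\infty,\qquad r=O(F^{-1/3}),\qquad1/r=O(\gamma),\qquad m_h^*\le M_h/3,\qquad n_j^*\le N_j.
\end{gathered}\tag{16}$$

These conditions allow the two stages to contribute comparably to the variance, and both sampling fractions to stay away from zero.

THEOREM 2. *There is a sequential strategy, using only $F\in(0,1]$, $r>1$, $R$ and the stratified list of PSUs, with the following properties. For every population with values in $[0,1]$, PSU sizes at most $R$ and positive totals, the ratios $\tilde t_i/t_i$ are independent and have the same known law, with mean $1$ and variance $F$. Along any sequence as above satisfying* (16), *the expected numbers of sampled PSUs and SSUs are at most $(1+o(1))x^*$ and $(1+o(1))rx^*$.*

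*Proof.* The first stage alone contributes at least $2C_i$ to the relative variance $F$ of the optimal allocation, so $C_i\le F/2$. Since $a_i^2\asymp\gamma$ and $b_i\asymp1$, all entries of the matrix defining $x^*$ have order $\gamma/F$. It follows that

$$m_h^*\asymp x^*\asymp\gamma/F,\qquad F^{-2/3}=O(x^*),\qquad\beta_h\asymp r/R.$$

Summing $n_j^*\le N_j$ gives $r=O(R)$, and hence $D_h^2\asymp\gamma R^2$.

*Pilot.* In each stratum draw $\lceil F^{-3/5}\rceil$ pairs $(j,j')$ of PSUs uniformly with replacement. Subsample each drawn PSU independently by an SRS of size $\min(N_j,\lceil r\rceil)$. This uses a vanishing part of both budgets. Average over the pairs the quantities

$$\hat y_j,\qquad\tfrac12(\hat y_j-\hat y_{j'})^2-\hat e_j,\qquad N_j\hat s_j^2,\qquad N_j\hat s_j.$$

The first has mean equal to the average PSU total. The others have means $(1-1/M_h)D_h^2$, $\sum_jN_jS_j^2/M_h$ and $G_h/M_h+O(Rr^{-1/2})$. For the last one we used a consequence of (6): for a subsample of size $n$,

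$$E(\hat s_j-S_j)^2\le2/n.\tag{17}$$

The second quantity is $O(R^2)$ and has mean absolute value $O(\gamma R^2)$. The third is $O(\gamma R^2)$, and the other two are $O(R)$. By Bernstein's inequality, the four averages deviate from their means by at most $F^{-1/10}$ times $R,\gamma R^2,\gamma R^2,R$ respectively, except with probability $O(\exp(-F^{-1/20}))$.

The Perron root and the normalized Perron vector of a positive matrix are continuous. So, off the exceptional event, substitution gives $\hat m_h=(1+o(1))m_h^*$ and $\hat\beta_h=(1+o(1))\beta_h$.

Put $m_h=\lceil\hat m_h\rceil$. If the substitution is undefined, or $m_h\notin[2,\min(M_h/2,F^{-2})]$, or $\hat\beta_h>1/(FR)$, use instead $\hat\beta_h=0$ and the least $m_h$ allowed by (1). For small $F$ this happens only on the exceptional event.

*Second-stage sizes.* Whenever a PSU is opened after the pilot, take a preliminary SRS of size $\min(N_j,\lceil\sqrt r\rceil)$, with standard deviation $\hat s_j$. Plan an independent subsample of size

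$$n_j=\min\big(N_j,\lceil\hat\beta_hN_j\hat s_j+r^{7/8}\rceil\big).$$

Imagine the preliminary samples drawn in all PSUs in advance. Given these and the pilot, we have a plan satisfying (1). Apply Theorem 1 with $d=2$ and $\varepsilon=F^{1/12}$. The law of $Y$ does not depend on the conditioning, which proves the first assertion.

*Cost.* Call PSU $j$ bad if $|\hat s_j-S_j|>r^{-1/6}$. By (17) and Chernoff's bound, at most $3r^{-1/6}M_h$ PSUs of each stratum are bad, except with probability $O(\exp(-F^{-1/20}))$. Work outside both exceptional events. For good $j$,

$$(1-o(1))n_j^*\le n_j\le(1+o(1))n_j^*+O(r^{7/8}).$$

For bad $j$ we have $n_j=O(r)$ and $N_j^2S_j^2/n_j=O(R^2r^{-7/8})$. As $7/8+1/6>1$, in each stratum

$$\sum_jn_j\le(1+o(1))\sum_jn_j^*,\qquad\sum_j\frac{N_j^2S_j^2}{n_j}\le(1+o(1))\frac{G_h}{\beta_h}.$$

So the plan respects both budgets up to a factor $1+o(1)$. In subpopulation $i$,

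$$F_0+C_i=\frac1{t_i^2}\sum_h\frac{M_h}{m_h}\Big(\gamma_h+\sum_j\frac{N_j^2S_j^2}{n_j}\Big)\le(1+o(1))(F+C_i),$$

whence $F_0\le(1+o(1))F$. Moreover $\omega/(t_i\sqrt F)=O(F^{1/6})=o(\varepsilon)$.

Now apply (14) twice, first counting PSUs and then SSUs. In the second application, treat the preliminary sample as a cost of opening a PSU. On the exceptional events, (15) bounds the cost by a power of $1/F$, so they contribute $o(1)$. ■

**3.2. A lower bound.** On average over natural models, no unbiased strategy improves on the eigenvalue. The argument is of the type introduced by Godambe and Joshi (1965).

Let the pairs $(N_j,P_j)$ be independent, and identically distributed within strata. Here $N_j\le R$, and $P_j$ is a law on $[0,1]$ with mean $\mu_j$ and variance $\sigma_j^2$. Given these pairs, let all values be independent, with law $P_j$ in PSU $j$. Compute $\lambda(x,y)$ with $\gamma_h$, $G_h$, $t_i$ replaced by $M_h\operatorname{Var}(N_j\mu_j)$, $M_hE(N_j\sigma_j)$, $Et_i$, and with $D_h^2$ replaced by the model variance of a PSU total.

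PROPOSITION 5. *Consider a sequential strategy which learns about a PSU only after opening it, and which samples on average at most $x$ PSUs and $y$ SSUs. If its estimators are unbiased for every population, then*

$$\max_iE(\tilde t_i-t_i)^2/(Et_i)^2\ge\lambda(x,y).$$

*Proof.* We may reveal $P_j$ when PSU $j$ is opened. Let $x_i,y_i$ be the expected numbers of distinct PSUs and SSUs sampled in subpopulation $i$. Summing over these units, and omitting terms with zero variance, put

$$\Psi=\frac{a_i}{x_i}\sum_j\frac{N_j\mu_j-E(N_j\mu_j)}{\sqrt{\operatorname{Var}(N_j\mu_j)}}+\frac{b_i}{y_i}\sum_u\frac{y_u-\mu_j}{\sigma_j}.$$

The terms are martingale differences, so $E\Psi^2\le a_i^2/x_i+b_i^2/y_i$.

Let $\bar\Psi$ be the same sum over all units of the subpopulation. Then $\Psi=E(\bar\Psi\mid\text{data})$, and unbiasedness gives

$$\operatorname{Cov}(\tilde t_i,\Psi)=\operatorname{Cov}(t_i,\bar\Psi)=(a_i^2/x_i+b_i^2/y_i)\,Et_i.$$

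Also $E(\tilde t_i-t_i)^2=\operatorname{Var}\tilde t_i-\operatorname{Var}t_i$. By the Cauchy–Schwarz inequality, the $i$th ratio in the statement is at least $a_i^2/x_i+b_i^2/y_i-C_i$.

Average these bounds with weights $v_i^2$, where $\mathbf v$ is a unit eigenvector for $\lambda(x,y)$. The result is at least $(\mathbf a^T\mathbf v)^2/x+(\mathbf b^T\mathbf v)^2/y-\sum C_iv_i^2=\lambda(x,y)$. ■

**4. Example: sampling with replacement.** Let the observations be independent, with an unknown law on $[0,1]$ of mean $\mu>0$ and variance $\sigma^2$. Denote by $N$ the number of observations taken.

COROLLARY 1. *For $F,\varepsilon\in(0,1]$ there is a sequential estimator $\tilde\mu$ such that, for every such law, $\tilde\mu/\mu$ is distributed as $Y$ (with $d=1$), and*

$$EN\le(1+K\varepsilon)\max\Big(\frac{\sigma^2}{\mu^2F},\ \frac K{\varepsilon\mu\sqrt F}\Big).$$

*Proof.* Use a single infinite cell, starting from two observations. Thus $T$ is the sample mean, $V=\hat s^2/n$, $t=\mu$, and $\omega_\ell\le2/n$ at sample size $n$. Propositions 1–4 hold with the same proofs.

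There is no census now. However, $T\to\mu$, $V,W\to0$ and $H\to\infty$ almost surely. By bounded convergence, $EU_k$ tends to the density of $\log\mu+\varphi Z$, which gives exactness.

Put $n_*=\max\big(\sigma^2/(\mu\varphi)^2,\,8/(\eta_0\varepsilon\mu\varphi)\big)$. For $n_*<n\le4n_*$, bound $P(N>n)$ by 1 or by Proposition 4(ii) with $a=1-n_*/n$. For $n>4n_*$, part (i) gives $P(N>n)\le K\varepsilon(n_*/n)^2$. Summation yields $EN\le(1+K\varepsilon)n_*$.

Finally use (8). When the first term in $n_*$ is the larger one, $\sigma^2\le\mu$ implies $\varphi\le\varepsilon$. ■

Take $\varepsilon$ to be a large multiple of $\sqrt F$. Then $EN\le(1+O(\sqrt F))\,\sigma^2/(\mu^2F)$, uniformly over laws with $\sigma^2/\mu$ bounded away from zero. No other error law or procedure improves this order, even for a variable with values 0 and 1.

THEOREM 3. *There is $c>0$ such that the following holds for all small $F$. Suppose a sequential estimator $\tilde p$, based on Bernoulli$(p)$ observations, is such that $\tilde p/p$ has the same law for all $p\in[1/4,3/4]$, with mean $1$ and variance $F$. Then*

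$$\sup_{1/4\le p\le3/4}\ \frac{pF}{1-p}\,E_pN\ge1+c\sqrt F.$$

*Proof.* Write the supremum as $1+\delta$. We may assume $\delta\le1$. If $S$ is the number of ones, an outcome has density $L_p=p^S(1-p)^{N-S}$ with respect to a measure not depending on $p$.

By Wald's identity, the score $l_p=\partial_p\log L_p$ has mean 0, and $E_pl_p^2\le(1+\delta)/(Fp^2)$. This bound and the finite variance of $\tilde p$ justify Fubini's theorem, which gives $E_p(\tilde p\,l_p)=1$ for almost all $p$. For these $p$,

$$E_p\Big(l_p-\frac{\tilde p-p}{Fp^2}\Big)^2\le\frac\delta{Fp^2}.\tag{18}$$

Fix $p_0\in\{1/3,1/2\}$ and put $p_u=p_0e^{u\sqrt F}$ for $0\le u\le3$. On the event $\Omega=\{|\tilde p/p_0-1|\le2\sqrt F\}$ define

$$f(u)=L_{p_u}\Gamma(\tilde p/p_u),\qquad\Gamma(y)=e^{(y-1-\log y)/F},$$

and put $\chi=\log f$ and $I=\int_0^3f\,(\chi')^2\,du$. On $\Omega$ we have $1\le\Gamma(\tilde p/p_u)\le K$, so (18) gives $\int_\Omega I\le K\delta$.

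By assumption, the function $\Phi(u)=\int_\Omega f(u)$ *does not depend on* $p_0$. By Chebyshev's inequality, $3/4\le\Phi(0)\le K$.

Let $\nabla^n$ denote the $n$th forward difference with unit step, at $u=0$. Up to a function affine in $u$,

$$\chi(u)=(N-S)\log(1-p_u)+\tilde p/(Fp_u).$$

Put

$$\varrho=\frac{\nabla^3\log(1-p_u)}{\nabla^2\log(1-p_u)}=\sqrt F\,\frac{1+p_0}{1-p_0}+O(F).$$

Then on $\Omega$

$$(\nabla^3-\varrho\nabla^2)\chi=\frac{\tilde p}{Fp_0}\big(e^{-\sqrt F}-1\big)^2\big(e^{-\sqrt F}-1-\varrho\big)=-\frac{2\sqrt F}{1-p_0}+O(F).\tag{19}$$

Let $f^*=\max f$, and let $D$ be the oscillation of $\chi$ on $[0,3]$. The oscillation of $\sqrt f$ is at most $\sqrt I$. Hence $f^*\min(1,D^2)\le KI$ and $f^*\le2f(0)+2I$. It follows that

$$|\nabla^2f|\le K\sqrt{f^*I},\qquad(\nabla^3-\varrho\nabla^2)f=f(0)\,(\nabla^3-\varrho\nabla^2)\chi+O(I).$$

The second relation is Taylor's formula if $D\le1$. If $D>1$, both its sides are $O(f^*)=O(I)$, by (19).

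Integrating over $\Omega$, we obtain $|\nabla^2\Phi|\le K\sqrt\delta$, and therefore

$$\nabla^3\Phi=-\frac{2\sqrt F\,\Phi(0)}{1-p_0}+O(F+\delta).$$

The left side is the same for $p_0=1/3$ and $p_0=1/2$. Subtraction gives $\sqrt F\le K(F+\delta)$, and the theorem follows. ■

We do not know whether the logarithm in the two-stage bound (14) is needed.
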